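\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cT}{\mathcal{T}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Dyadic Debiased Machine Learning beyond the $N^{-1/4}$ Barrier:\\ Sharp Rates for Link Formation Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Debiased machine learning for dyadic data on $N$ nodes has required a nuisance error $\tau=o(N^{-1/4})$, just as for $N$ independent observations. We determine when this requirement is real, in link formation models with node-level covariates and unrestricted dyadic dependence. It is unavoidable for a regressor that is a sum of node attributes, such as market size. It is avoidable for a regressor such as distance. There we obtain an error of order $N^{-1/2}+\tau^3$ with arbitrary learners, and $N^{-1/2}+\tau^4$ under a customary entropy bound. Lower bounds for discrete attributes show that the exponents two, three and four are exact. In the logit model with $s$ relevant controls, we obtain root-$N$ confidence intervals for $s$ up to $N^{3/4}$ instead of $N^{1/2}$, ignoring logarithms. In the linear model, $s$ can be nearly $N$.
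\end{abstract}

\section{Introduction}

Studies of trade agreements, friendships and financial ties often ask whether one characteristic of a pair makes a link more likely, holding many others fixed. Chiang, Ma, Rodrigue and Sasaki (2021, henceforth CMRS) developed double/debiased machine learning (DML) for this question. Their estimator has a remainder of order $\tau^2$, where $\tau$ is the error of the nuisance estimators. Inference therefore needs $\tau=o(N^{-1/4})$, and a sparse model may contain only about $\sqrt N$ relevant controls. This is demanding, since $N$ counts nodes and the world has only about two hundred countries.

The requirement looks inevitable. It is sharp in standard models for independent data, and a dyadic array may carry no more information about a mean than $N$ independent observations. We show that it is inevitable for some regressors and not for others. Consider
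\begin{equation}\label{model}
\E[Y_{ij}\mid T_i,X_i,T_j,X_j]=\Lambda\big(\theta_0\,d(T_i,T_j)+g_0(X_i,X_j)\big),
\end{equation}
where $T_i$ is the attribute of interest, $X_i$ contains the other attributes of node $i$, and $g_0$ is unknown. Call $d$ \emph{additive} if $d(t,t')=e(t)+e(t')$ for some $e$. We obtain the following rates for $\theta_0$.

\begin{center}
\begin{tabular}{llcc}
\hline\hline
Regressor & Nuisance functions & Minimax rate & Root-$N$ threshold for $\tau$\\
\hline
Additive & Either class below & $N^{-1/2}+\tau^2$ & $N^{-1/4}$\\
Non-additive & Unrestricted & $N^{-1/2}+\tau^3$ & $N^{-1/6}$\\
Non-additive & Entropy $O(N\tau^2)$ & $N^{-1/2}+\tau^4$ & $N^{-1/8}$\\
\hline\hline
\end{tabular}
\end{center}

\noindent The upper bounds in the last two rows hold for every non-additive $d$ if $\Lambda$ is linear or exponential. For the logit, they hold for distance regressors with $\theta_0$ bounded away from zero, and for testing $\theta_0=0$. The lower bounds are proved for discrete $T_i$. Since CMRS already impose an entropy bound of this size, the third row is the natural comparison with their theory: the remainder can be squared.

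The reason is that $T_i$ and $T_j$ are independent given $(X_i,X_j)$, simply because nodes are sampled independently. One can reweight each end of a dyad separately. For a non-additive regressor, we build a score in which a correct weight at \emph{either} end removes the confounding. The leading bias is then a product of three errors: one for each end, and one for $g_0$. The fourth factor takes more work. The remaining bias is a quadratic form in the matrix of residuals. We reduce it by calibrating first the weights against the rows of that matrix, and then the regression against products of weights.

\medskip
\noindent{\bf 1.1. Relation to the Econometrics Literature:}
DML is due to Chernozhukov et al.\ (2018). Its extensions to dyadic data by CMRS, and to multiway clustering by Chiang et al.\ (2022) and Chen and Chiang (2026), keep the $N^{-1/4}$ condition. We use the node-based cross fitting of CMRS.

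For independent data, Balakrishnan, Kennedy and Wasserman (2023) and Jin, Mackey and Syrgkanis (2025) prove the optimality of second-order remainders with black-box learners in several models. Gu et al.\ (2026) and Hu and Simchi-Levi (2026) give sharp rates for the partially linear model when the complexity of the learners is also bounded, and those rates remain quadratic in the stochastic error. Cai and Guo (2017) establish the square-root barrier for sparse regression. We use the same notion of optimality and the same general method of testing between mixtures.

Higher-order remainders are available with further information. Examples are independent non-Gaussian treatment noise (Mackey, Syrgkanis and Zadik, 2018; Jin, Mackey and Syrgkanis, 2025), a likelihood (Bonhomme, Jochmans and Weidner, 2024), or a basis that approximates the nuisance errors (Robins et al., 2008; Chernozhukov and Shi, 2026). We assume none of these.

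Several of our ingredients have precedents. Vansteelandt et al.\ (2008) estimate interactions by multiplying the residuals of two conditionally independent exposures. Our score applies their idea where the independence comes free, and extends it to a nonlinear link. Double differencing is familiar from fixed-effects network models (Graham, 2017). Our row calibration adapts the weight correction of Wang and Shah (2024). Section~\ref{sec:sparse} uses balancing weights in the manner of Javanmard and Montanari (2014) and Athey, Imbens and Wager (2018). To our knowledge, the dyadic rates above, the two-stage calibration and the matching lower bounds are new.

\medskip
\noindent{\bf 1.2. Relation to the Trade Literature:}
Baier and Bergstrand (2004) explain free trade agreements by distance, the sum of log GDPs, the gap in log GDPs and the gap in factor endowments. CMRS apply one procedure to all four. Only the second is additive. Our results identify it as the kind of determinant whose coefficient is most sensitive to errors in the controls.

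\section{The Higher-Order Dyadic Debiased Machine Learning}

For a set $F$ of $n$ nodes, $\EE_F$ denotes the average over the $n(n-1)$ ordered pairs of distinct nodes in $F$. We write $\|f\|_q$ for the population $L^q$ norm and $\|f\|_{F,q}=(\EE_F|f|^q)^{1/q}$. Population norms and expectations of estimated functions treat those functions as fixed. We ignore rounding when splitting samples.

\subsection{The Model}

Let $S_i=(T_i,X_i)$. In \eqref{model}, $\Lambda$ and $d$ are known, and $d$ and $g_0$ are symmetric. Fix a reference probability measure $\nu$ for $T_i$, for example the uniform one. Let $1/w_0(t,x)$ be the density of $T_i$ given $X_i=x$ with respect to $\nu$, so that
\begin{equation}\label{weight}
\E[w_0(S_i)f(T_i,X_i)\mid X_i]=\int f(t,X_i)\,\nu(dt).
\end{equation}
The nuisance functions are $w_0$ and $g_0$. Additivity of $d$ is understood $\nu\otimes\nu$-almost everywhere. Put
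\[
\rho_r(t,t';\theta,u)=(\Lambda^{(r)}/\Lambda')\big(\theta d(t,t')+u\big),
\]
so that $\rho_1=1$.

\begin{definition}
A \emph{kernel of order} $m\in\{2,3,4\}$ is a bounded measurable function $H(t,t';\theta,u)$, symmetric in $(t,t')$ and uniformly Lipschitz in $(\theta,u)$, such that
\[
\iint Hd\,d\nu\,d\nu=1,\qquad
\int H\rho_r\,\nu(dt')=0\ \ (1\le r\le m-2),\qquad
\iint H\rho_{m-1}\,d\nu\,d\nu=0 .
\]
These conditions must hold for all $t$, all $\theta\in\Theta$ and all $|u|\le B$, with $\Theta$ and $B$ as in Assumption~\ref{a1}.
\end{definition}

A kernel does not depend on the distribution of the data. Lemma~\ref{lem:kernel} constructs kernels for the leading models. An additive $d$ has no kernel of order three or four. Define the residual and the score by
\[
R_{ij}(\theta,g)=H(T_i,T_j;\theta,g_{ij})\,\frac{Y_{ij}-\Lambda(\theta d_{ij}+g_{ij})}{\Lambda'(\theta d_{ij}+g_{ij})},
\qquad
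\psi_{ij}(\theta,w,g)=w(S_i)w(S_j)R_{ij}(\theta,g),
\]
where $d_{ij}=d(T_i,T_j)$ and $g_{ij}=g(X_i,X_j)$. Write $R^0$ and $\psi^0$ for their values at the truth.

\subsection{The Cross Fitting}

\begin{algorithm}\label{alg1}
Partition the nodes into a fixed number $K\ge2$ of equal folds $I_1,\dots,I_K$. For each $k$, split the complement of $I_k$ into equal parts $J_1,\dots,J_4,F_1,\dots,F_4$, each of size $n$, and proceed as follows.
\begin{enumerate}
\item Obtain estimates $\tilde w$ and $\tilde g$ from $J_1$ by any method.
\item Minimize $|\EE_{J_2}[d\{Y-\Lambda(\theta d+\tilde g)\}]|$ over $\theta\in\Theta$. Update the result by $\theta\mapsto\theta+\EE_J\psi(\theta,\tilde w,\tilde g)$, first with $J=J_3$ and then with $J=J_4$, projecting on $\Theta$ each time. Call the outcome $\tilde\theta$.
\item Set $(\hat w,\hat g)=(\tilde w,\tilde g)$, or obtain $(\hat w,\hat g)$ from Algorithm~\ref{alg2}.
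\item Set $\hat\psi_{ij}=\psi_{ij}(\tilde\theta,\hat w,\hat g)$ for $i,j\in I_k$, and $\hat\theta_k=\tilde\theta+\EE_{I_k}\hat\psi$.
\end{enumerate}
Report
\[
\hat\theta=\frac1K\sum_k\hat\theta_k,\qquad
\hat\sigma^2=\frac4N\sum_k\sum_{i\in I_k}\Big(\frac1{|I_k|-1}\sum_{j\in I_k\setminus\{i\}}\hat\psi_{ij}\Big)^2 .
\]
\end{algorithm}

\subsection{The Calibration}

The following lemma identifies the bias. Its constants depend only on $H$ and on the fixed quantities in Assumption~\ref{a1} below.

\begin{lemma}\label{lem:bias}
Let Assumption~\ref{a1} hold and let $H$ have order $m$. Fix $(\theta,w,g)$, put $\Delta=w-w_0$, and suppose that $|\theta-\theta_0|+\|\Delta\|_4+\|g-g_0\|_4\lesssim\tau$. Then
\[
\theta+\E\psi_{12}(\theta,w,g)-\theta_0=\E[\Delta(S_1)\Delta(S_2)R_{12}(\theta,g)]+O(\tau|\theta-\theta_0|+\tau^m),
\]
and the first term on the right is $O(\tau^3)$.
\end{lemma}

Suppose now that we have finite sets $\cW$ and $\cG$ of candidates for $w_0$ and $g_0$. We would like to choose $g$ so that the sample analogue of this quadratic form is small for every candidate value of $\Delta$. Its sampling noise is governed by the covariance of $\Delta$ with the rows of the residual matrix. We therefore begin by choosing a weight for which this covariance is small.

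\begin{algorithm}\label{alg2}
Let $\tilde R=R(\tilde\theta,\tilde g)$, let the constant $B_R$ bound $|R|$, and let $\kappa=\tau^2+\tau N^{-1/8}$.
\begin{enumerate}
\item \emph{Row calibration.} For $i\in F_1$, put $A_i(w)=n^{-1}\sum_{j\in F_2}\tilde R_{ij}\,(w-\tilde w)(S_j)$. Using only the $X_j$ from $F_3$, choose functions $\gamma_{ij}(t)$, $j\in F_3$, bounded by $B_R$, that minimize to within $1/N$
\[
M_i=\max_{w\in\cW}\Big|A_i(w)-\frac1n\sum_{j\in F_3}\int\gamma_{ij}(t)\Big\{1-\frac{\tilde w(t,X_j)}{w(t,X_j)}\Big\}\nu(dt)\Big| .
\]
Put $\hat A_i=n^{-1}\sum_{j\in F_3}\{\int\gamma_{ij}\,d\nu-\gamma_{ij}(T_j)\tilde w(S_j)\}$. Let $\hat w$ minimize $\|A(w)-\hat A\|_{F_1,4}$ over $\cW$.
\item \emph{Product calibration.} Put $f_w=\hat w-w$ and $\hat r(w)=\|A(\hat w)-A(w)\|_{F_1,4}$. Let $\hat g$ minimize over $\cG$
\[
Q(g)=\frac{\|g-\tilde g\|_{F_4,4}}{\tau}+\max_{w\in\cW}
\frac{\big|\EE_{F_4}[f_w(S_i)f_w(S_j)R_{ij}(\tilde\theta,g)]\big|}{(\tau^2+\|f_w\|_{F_4,4}^2)\,(\kappa+\hat r(w))}.
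\]
\end{enumerate}
\end{algorithm}

\section{Theory of the Higher-Order Dyadic Debiased Machine Learning}

The law of the data, including the space in which $X_i$ lies, may change with $N$. The objects $\Lambda,d,\nu,H,\Theta,B$ and $y_\pm$ do not. We write $a\lesssim b$ if $a\le Cb$ with $C$ independent of $N$ and of the law. Our results hold along every sequence of laws that satisfies the assumptions, and in that sense are uniform.

\begin{assumption}[Sampling and Model]\label{a1}\
\begin{enumerate}[(i)]
\item $Y_{ij}=Y_{ji}=y(\xi_i,\xi_j,U_{\{i,j\}})\in[y_-,y_+]$ for an unknown function $y$. The $\xi_i=(S_i,U_i)$ are i.i.d., and the $U_{\{i,j\}}$ are i.i.d.\ and independent of them. We observe all $S_i$ and $Y_{ij}$ for $N$ nodes.
\item Equation \eqref{model} holds with $\Lambda\in C^4(\mathbb R)$, $\Lambda'>0$, $d$ bounded, and $\theta_0$ in a compact set $\Theta\subset\mathbb R$.
\item For some $B\ge2$, $|g_0|\le B$ and $1/B\le w_0\le B$. All estimates and candidates obey the same bounds, and those for $g_0$ are symmetric.
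\end{enumerate}
\end{assumption}

\begin{assumption}[Quality of the Learners]\label{a2}
For a sequence $\tau\to0$ with $\tau\ge N^{-1/4}$, we have $\|\tilde w-w_0\|_4+\|\tilde g-g_0\|_4\lesssim\tau$ with probability tending to one.
\end{assumption}

\begin{assumption}[Entropy]\label{a3}
The nodes in $J_1$ determine finite sets $\cW$ and $\cG$ with $\log|\cW|+\log|\cG|\lesssim N\tau^2$. With probability tending to one, all their elements are within $O(\tau)$ of $w_0$ and $g_0$ in $L^4$, and some $w^*\in\cW$ and $g^*\in\cG$ are within $O(\tau^2)$.
\end{assumption}

Assumption~\ref{a1}(i) is the sampling scheme of CMRS for undirected links with node-level covariates. The latent $U_i$ may enter in any way. The restriction $\tau\ge N^{-1/4}$ is harmless, because $\tau$ is only an upper bound. Assumption~\ref{a3} is of the same kind as Assumption 3(i), (v) and (vii)(a) of CMRS, although our estimator must know the sets. In a sparse model they are nets of sparse vectors near the lasso estimates. Define
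\[
\phi(\xi)=2\E[\psi^0_{12}\mid\xi_1=\xi],\qquad \sigma^2=\E\phi(\xi_1)^2 .
\]

\begin{theorem}[Upper Bounds and Inference]\label{thm:upper}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold and that $H$ has order $m$. If $m\le3$, omit the calibration and put $r_N=\tau^m$. If $m=4$, suppose also that Assumption~\ref{a3} holds, use the calibration, and put $r_N=\tau^4+\tau^3N^{-1/8}$. Then
\[
\hat\theta-\theta_0=\frac1N\sum_{i=1}^N\phi(\xi_i)+O_P(r_N+\tau N^{-1/2})=O_P(N^{-1/2}+\tau^m),
\]
and $\hat\sigma^2=\sigma^2+o_P(1)$. If $\tau=o(N^{-1/(2m)})$, the following also hold.
\begin{enumerate}[(i)]
\item If $\sigma^2$ is bounded away from zero, then $\sqrt N(\hat\theta-\theta_0)/\hat\sigma\leadsto N(0,1)$.
\item For any fixed $\epsilon>0$, and with no condition on $\sigma^2$, the interval $\hat\theta\pm\Phi^{-1}(1-a/2)(\hat\sigma+\epsilon)/\sqrt N$ has asymptotic coverage at least $1-a$.
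\end{enumerate}
\end{theorem}

The next theorem shows that none of the three exponents can be raised.

\begin{theorem}[Lower Bounds]\label{thm:lower}
Let $\nu$ have finite support, let $\Lambda$ be as in Assumption~\ref{a1}, and let $\Theta$ have an interior point $\theta_*$ with $y_-<\Lambda(\theta_*d)<y_+$. Let $N^{-1/4}\le\tau\to0$. Take $m\in\{3,4\}$, or take $m=2$ if $d$ is additive. There is $c>0$ such that, for all large $N$, some family $\mathcal P_N$ of laws has the following properties.
\begin{enumerate}[(i)]
\item Assumption~\ref{a1} holds with $Y_{ij}\in\{y_-,y_+\}$. Assumption~\ref{a2} holds with $\tilde w=1$ and $\tilde g=0$, even in the supremum norm.
\item If $m\in\{2,4\}$, Assumption~\ref{a3} holds with nonrandom sets that are common to the family.
\item Every estimator $\check\theta$ satisfies
\[
\max_{P\in\mathcal P_N}P\big(|\check\theta-\theta_0|\ge c(N^{-1/2}+\tau^m)\big)\ge1/3 .
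\]
\end{enumerate}
\end{theorem}

With $y_-=0$ and $y_+=1$, the theorem applies to binary links. Its proof disguises an unlearned confounder as a latent node effect. Theorems~\ref{thm:upper} and~\ref{thm:lower}, together with Lemma~\ref{lem:kernel}, give the table in the introduction.

\section{Application to Dyadic Link Formation Models}

\subsection{Lower-Level Conditions for the Kernel}

Let $d^\circ(t,t')=d(t,t')-\int d(t,\cdot)\,d\nu-\int d(\cdot,t')\,d\nu+\iint d\,d\nu\,d\nu$. It vanishes almost everywhere exactly when $d$ is additive.

Call $d$ a \emph{distance regressor} if the following hold.
\begin{itemize}
\item The support $\cT$ of $\nu$ is a compact metric space, and $d$ is continuous on $\cT^2$.
\item For some constant $d_0$, we have $d(t,t')=d_0$ if and only if $t=t'$.
\item There are $t_0,\dots,t_3\in\cT$ with $d(t_k,t_l)=d_{|k-l|}$, where $d_0,\dots,d_3$ are distinct.
\end{itemize}
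Examples are $|t-t'|$ and $\log(1+\|t-t'\|)$ on any compact set containing four equally spaced points on a line. The set may be finite.

\begin{lemma}\label{lem:kernel}
A kernel of order two exists if $d$ is not almost everywhere constant. A kernel of order four, which is also of order three, exists in each of the following cases.
\begin{enumerate}[(i)]
\item $\Lambda$ is linear or exponential, and $d$ is not additive.
\item $\Theta=\{0\}$, and $d$ is not additive.
\item $\Lambda$ is logistic, $0\notin\Theta$, and $d$ is a distance regressor.
\end{enumerate}
In cases (i) and (ii) one can take $H=d^\circ/\iint(d^\circ)^2\,d\nu\,d\nu$.
\end{lemma}

Case (i) includes the exponential specification of gravity equations. In case (ii), $\sqrt N\hat\theta/\hat\sigma$ is a test statistic for the hypothesis that $d$ is not a determinant of links.

\subsection{The High-Dimensional Logit and Linear Models}\label{sec:sparse}

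If $g_0$ is sparse, it is not necessary to model or estimate $w_0$. Let $X_{ij}\in\mathbb R^p$ be a known symmetric function of $(X_i,X_j)$, and put $\tau_0=\sqrt{s\log(pN)/N}$.

\begin{assumption}[Sparsity]\label{a4}\
\begin{enumerate}[(i)]
\item $g_0(X_i,X_j)=X_{ij}'\beta_0$ with $\|\beta_0\|_0\le s$ and $\|X_{ij}\|_\infty\le B$. Moreover, $\E(X_{12}'v)^6\lesssim\|v\|_2^6$ for all $v$.
\item On a quarter of the nodes, one can compute $\tilde\theta\in\Theta$ and $\tilde\beta$ with $\sup|X_{ij}'\tilde\beta|\le B$ and
\[
|\tilde\theta-\theta_0|+\|\tilde\beta-\beta_0\|_2+s^{-1/2}\|\tilde\beta-\beta_0\|_1=O_P(\tau_0).
\]
\end{enumerate}
\end{assumption}

These are the rates that CMRS obtain for the dyadic lasso logit (their Theorem 3 and its proof). The bound on $X_{ij}'\tilde\beta$ can be enforced by projecting in the displayed norm, which at most doubles the error.

Given a fresh set $F$ of $n=N/4$ nodes, we update $\tilde\theta$ to
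\begin{equation}\label{update}
\theta^+=\tilde\theta+\EE_F[Z_{ij}\tilde\varepsilon_{ij}],\qquad \tilde\varepsilon_{ij}=Y_{ij}-\Lambda(\tilde\theta d_{ij}+X_{ij}'\tilde\beta).
\end{equation}
The weights are symmetric and satisfy $|Z_{ij}|\le B_Z$. Here $B_Z$ is any constant exceeding $2B^2\sup|H/\Lambda'|$, with the supremum taken over the range of the index.

\begin{algorithm}\label{alg3}\
\begin{enumerate}
\item \emph{Linear link.} Choose $Z$ by the linear program that minimizes $\|\EE_F[Z_{ij}X_{ij}]\|_\infty$ subject to $\EE_F[Z_{ij}d_{ij}]=1$. Apply \eqref{update} once.
\item \emph{General link.} Fix $\tau$ with $\tau/\tau_0\to\infty$, and put $\bar r=\tau^4+\sqrt s\,\tau\log(pN)/N$. Let $\cB$ be the set of $s$-sparse $\beta$ with
\[
\|\beta-\tilde\beta\|_1\le\sqrt s\,\tau,\qquad \|X_{ij}'(\beta-\tilde\beta)\|_{F,6}\le\tau,\qquad \max_{i\ne j\in F}|X_{ij}'\beta|\le B .
\]
Define the imbalance
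\[
D_Z(\theta,\beta)=\EE_F\big[Z_{ij}\{\Lambda(\theta d_{ij}+X_{ij}'\beta)-\Lambda(\tilde\theta d_{ij}+X_{ij}'\tilde\beta)\}\big]-(\theta-\tilde\theta),
\]
and choose $Z$ to minimize
\begin{equation}\label{program}
\sup_{\theta\in\Theta,\ \beta\in\cB}\ \frac{|D_Z(\theta,\beta)|}{\tau|\theta-\tilde\theta|+|\theta-\tilde\theta|^2+\bar r}.
\end{equation}
Apply \eqref{update} on each of the three remaining quarters in turn, projecting on $\Theta$ between updates.
\end{enumerate}
Let $\hat\theta$ be the final value, and let $\hat\sigma^2=4n^{-1}\sum_{i\in F}\{(n-1)^{-1}\sum_{j\in F\setminus\{i\}}Z_{ij}\tilde\varepsilon_{ij}\}^2$ be computed in the final update.
\end{algorithm}

\begin{theorem}[Inference beyond Square-Root Sparsity]\label{thm:sparse}
Suppose that Assumptions~\ref{a1} and~\ref{a4} hold and that $s\log^{3/2}(pN)=o(N)$. Suppose also that one of the following holds, and use the corresponding part of Algorithm~\ref{alg3}.
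\begin{enumerate}[(i)]
\item $\Lambda$ is the identity, and $d$ is not additive.
\item A kernel of order four exists, $s\log(pN)=o(N^{3/4})$, and $\tau/\tau_0$ diverges slowly enough that $\bar r=o(N^{-1/2})$.
\end{enumerate}
Then $\hat\theta-\theta_0=O_P(N^{-1/2})$. For any fixed $\epsilon>0$, the interval $\hat\theta\pm\Phi^{-1}(1-a/2)(\hat\sigma+\epsilon)/\sqrt n$ has length $O(N^{-1/2})$ and asymptotic coverage at least $1-a$.
\end{theorem}

Part (ii) covers the logit with a distance regressor. Theorem 2 of CMRS needs $s=o(\sqrt N)$, both for $\beta_0$ and for a projection of the regressor on the controls. Their theorem, on the other hand, allows unbounded and dyad-level covariates and does not require our overlap condition on $w_0$. Part (i) rests on a simple fact: dyadic weights can balance $p$ controls to within $\log p/N$, whereas the usual tolerance for independent data is $\sqrt{\log p/N}$.

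\section{Summary and Discussions}

Dyadic data can tolerate much less accurate machine learning than independent data. For a non-additive regressor, the second-order remainder of DML becomes third order with arbitrary learners and fourth order under an entropy bound. For an additive regressor no such gain is possible.

The results have limits. The lower bounds concern discrete attributes, and a continuous attribute with a rough $d$ might permit faster rates. The exponent four is sharp over classes of a given entropy, but we have not shown that $N^{3/4}$ is sharp for the sparse logit. For the logit, we do not claim uniformity as a nonzero $\theta_0$ tends to zero. Our asymptotic variance may exceed that of CMRS when both methods apply. Finally, the third-order estimator and the linear program are easy to compute, while the fourth-order procedures search over large sets. Whether the fourth-order rate can be reached in polynomial time is open.

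\appendix
\section*{Appendix}

\section{Useful Lemmas}

\begin{lemma}\label{lem:tools}
Let $F$ contain $n\ge2$ nodes, let $z_{ij}=z(\xi_i,\xi_j,U_{\{i,j\}})$ be bounded, and let $x\ge1$.
\begin{enumerate}[(i)]
\item $\mathrm{Var}(\EE_Fz)\lesssim\E z^2/n$. For each $\lambda>0$, with probability at least $1-2e^{-x}$,
\[
|\EE_Fz-\E z|\le\frac{x}{\lfloor n/2\rfloor\lambda}+\frac\lambda2(\EE_Fz^2+\E z^2).
\]
\item Let $h(\xi,\xi')$ be bounded and symmetric, with $\E h(\xi,\xi_2)=0$ for all $\xi$. With probability at least $1-Ce^{-x}$,
\[
|\EE_Fh|\lesssim\|h\|_2\,(x/n)+\sup_\xi\|h(\xi,\cdot)\|_2\,(x/n)^{3/2}+\|h\|_\infty(x/n)^2 .
\]
\item Let the $T_i$ be independent. Let $h_{ij}(T_i,T_j)$ have mean zero in each argument when the other is fixed, and suppose $|h_{ij}|\le a_{ij}$ for constants $a_{ij}$. With probability at least $1-Ce^{-x}$, $|\EE_Fh|\lesssim\|a\|_{F,2}\,x/n$.
\item Let $b_\xi$ be a uniformly bounded vector in a separable Hilbert space. Then
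\[
\sup_{\|f\|\le1}\big|\,\|\langle b_\xi,f\rangle\|_{F,4}-\|\langle b_\xi,f\rangle\|_4\big|=O_P(n^{-1/8}).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Following Hoeffding (1963), write $\EE_F$ as an average, over permutations of $F$, of means over $\lfloor n/2\rfloor$ disjoint pairs. These pairs are i.i.d., which gives the variance bound. The inequality $e^{v-v^2/2}\le1+v+v^2/2$ gives
\[
\E\exp\{\lambda(z-\E z)-\lambda^2(z^2+\E z^2)/2\}\le1,
\]
as in Bercu and Touati (2008). Multiply over the disjoint pairs, and average over permutations by Jensen's inequality. Then apply Markov's inequality, for $z$ and for $-z$.

(ii) This is Theorem 3.3 of Gin\'e, Lata{\l}a and Zinn (2000) after decoupling, with the operator norm of $h$ bounded by $\|h\|_2$.

(iii) Decoupling, symmetrization in each argument, and hypercontractivity of Rademacher chaos (de la Pe\~na and Gin\'e, 1999, Chapter 3) give $\|\sum_{i\ne j}h_{ij}\|_q\lesssim q(\sum_{i\neq j} a_{ij}^2)^{1/2}$ for $q\ge2$. Apply Markov's inequality with $q=2x$.

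(iv) We have $\langle b,f\rangle^4=\langle b^{\otimes4},f^{\otimes4}\rangle$. The sample mean of the bounded i.i.d.\ vectors $b_{\xi_i}^{\otimes4}$ is within $O_P(n^{-1/2})$ of its expectation in norm. Now use $|u-v|\le|u^4-v^4|^{1/4}$ for $u,v\ge0$.
\end{proof}

\section{Proofs of the Main Results}

The data on disjoint sets of nodes are independent, so we may condition on earlier stages. When an earlier stage has an $O_P$ bound, we argue on an event of arbitrarily high probability on which that bound holds with a constant.

\subsection{Proof of Lemma~\ref{lem:bias}}

\begin{proof}
Put $\eta=\theta_0-\theta$ and $\delta=g_0-g$. By Taylor's theorem, with $H$ and $\rho_r$ evaluated at $(\theta,g_{12})$,
\begin{equation}\label{taylor}
\E[R_{12}(\theta,g)\mid S_1,S_2]=H\Big\{\eta d+\sum_{r=1}^{m-1}\frac{\rho_r\delta^r}{r!}\Big\}+O(\eta^2+|\eta\delta|+|\delta|^m).
\end{equation}
Write $w(S_1)w(S_2)=\Delta(S_1)\Delta(S_2)+\Omega$, where
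\[
\Omega=w_0(S_1)w_0(S_2)+\Delta(S_1)w_0(S_2)+w_0(S_1)\Delta(S_2).
\]
By \eqref{weight} and the independence of nodes, $\E[\Omega Hd]=1+O(\tau)$.

Every term of $\Omega$ contains a factor $w_0(S_i)$, and $\delta$ depends only on $(X_1,X_2)$. Integrating out that $T_i$ gives $\E[\Omega H\rho_r\delta^r]=0$ for $r\le m-2$. For $r=m-1$, the first term of $\Omega$ contributes zero. The other two contribute $O(\|\Delta\|_4\|\delta\|_4^{m-1})$ by H\"older's inequality. Hence $\E[\Omega R_{12}]=\eta+O(\tau|\eta|+\tau^m)$, which is the identity.

Finally, \eqref{taylor} has $L^2$ norm $O(\tau)$, and $\Delta(S_1)\Delta(S_2)$ has $L^2$ norm $\|\Delta\|_2^2\lesssim\tau^2$. The Cauchy--Schwarz inequality gives the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
\textbf{Step 1.} (Initial value.)
The function $\theta\mapsto\EE_{J_2}[d\{Y-\Lambda(\theta d+\tilde g)\}]$ is $O_P(\tau)$ at $\theta_0$. On the convex hull of $\Theta$, its derivative is at most $-c\,\EE_{J_2}d^2$ for some $c>0$. Also $\E d^2\ge B^{-2}\iint d^2\,d\nu\,d\nu>0$. The initial value therefore has error $O_P(\tau)$.

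\medskip\noindent\textbf{Step 2.} (Updates.)
Let $(\theta,w,g)$ have error $O_P(\tau)$ and be independent of the data on a set $F$ whose size is proportional to $N$. The score is Lipschitz, so $\|\psi(\theta,w,g)-\psi^0\|_2=O_P(\tau)$. Lemmas~\ref{lem:bias} and~\ref{lem:tools}(i) give
\begin{equation}\label{onestep}
\theta+\EE_F\psi(\theta,w,g)-\theta_0=\EE_F\psi^0+\E[\Delta(S_1)\Delta(S_2)R_{12}(\theta,g)]+O_P(\tau|\theta-\theta_0|+\tau^m+\tau N^{-1/2}).
\end{equation}
Projection on $\Theta$ at most doubles an error. Since $N^{-1/2}\le\tau^2$, the first update has error $O_P(\tau^2)$. The second gives
\[
\tilde\theta-\theta_0=O_P(\tau^{\min(m,3)}+N^{-1/2}).
\]
Now apply \eqref{onestep} with $F=I_k$. The quadratic form is $O_P(\tau^3)$ by Lemma~\ref{lem:bias}. After calibration it is $O_P(\tau^2\kappa)$, by Lemma~\ref{lem:calib} below. In all cases,
\[
\hat\theta_k-\theta_0=\EE_{I_k}\psi^0+O_P(r_N+\tau N^{-1/2}).
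\]

\medskip\noindent\textbf{Step 3.} (Inference.)
The variables $\psi^0_{ij}-\{\phi(\xi_i)+\phi(\xi_j)\}/2$ are bounded, centered, and uncorrelated across unordered pairs. Their average is $O_P(1/N)$, which proves the expansion. For $m=4$, note that $\tau^3N^{-1/8}\le\tau^4+N^{-1/2}$.

Given the training data, the $i$th row mean in $\hat\sigma^2$ differs from $\phi(\xi_i)/2$ by $O_P(\tau)$ in $L^2$. Since $\phi$ is bounded, $\hat\sigma^2=\sigma^2+o_P(1)$.

If $\tau=o(N^{-1/(2m)})$, then $r_N=o(N^{-1/2})$. Along any subsequence on which $\sigma^2$ converges, Lindeberg's theorem gives a normal limit for $\sqrt N(\hat\theta-\theta_0)$, with that limiting variance (possibly zero). Claims (i) and (ii) follow.
\end{proof}

\begin{lemma}[Calibration]\label{lem:calib}
Suppose that Assumptions~\ref{a1}--\ref{a3} hold and that $\tilde\theta-\theta_0=O_P(\tau^2)$. Put $\Delta=\hat w-w_0$. Then $\E[\Delta(S_1)\Delta(S_2)R_{12}(\tilde\theta,\hat g)]=O_P(\tau^2\kappa)$.
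\end{lemma}

\begin{proof}
Condition on $J_1,\dots,J_4$. Define $(\cR f)(\xi)=\E[R^0_{12}f(S_2)\mid\xi_1=\xi]$, and define $\tilde\cR$ in the same way from $\tilde R$. Then
\[
(\tilde\cR f)(\xi)=\E[b_\xi(S_2)f(S_2)],\qquad b_\xi(s)=\E[\tilde R_{12}\mid\xi_1=\xi,S_2=s],\qquad |b_\xi|\le B_R .
\]
We use two facts, both uniformly over $\|f\|_2\lesssim\tau$. By the conditional Cauchy--Schwarz inequality,
\begin{equation}\label{fact1}
\|\cR f-\tilde\cR f\|_4\le\|R^0-\tilde R\|_4\|f\|_2\lesssim\tau^2 .
\end{equation}
By Lemma~\ref{lem:tools}(iv),
\begin{equation}\label{fact2}
\|\tilde\cR f\|_{F_1,4}=\|\tilde\cR f\|_4+O_P(\kappa),\qquad \|\cR f\|_{F_4,4}=\|\cR f\|_4+O_P(\kappa).
\end{equation}

\medskip\noindent\textbf{Step 1.} (Rows.)
Fix $i\in F_1$ and condition on $\xi_i$. The summands of $A_i(w)$ are i.i.d.\ and bounded, with mean $\tilde\cR(w-\tilde w)(\xi_i)$ and variance $O(\tau^2)$. Bernstein's inequality and a union bound give
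\begin{equation}\label{bern}
\Big\|\max_{w\in\cW}\big|A_i(w)-\tilde\cR(w-\tilde w)(\xi_i)\big|\Big\|_4
\lesssim\tau\sqrt{\frac{\log(2|\cW|)}n}+\frac{\log(2|\cW|)}n\lesssim\tau^2 .
\end{equation}
Consider the choice $\gamma_{ij}(t)=b_{\xi_i}(t,X_j)$. The summands over $F_3$ in $M_i$ are then i.i.d.\ and bounded, with variance $O(\tau^2)$. By \eqref{weight}, their mean is
\[
\E\Big[b_{\xi_i}\,(w-\tilde w)\,\frac{w_0}{w}\,\Big|\,\xi_i\Big]=\tilde\cR(w-\tilde w)(\xi_i)+O(\|w-\tilde w\|_2\|w-w_0\|_2).
\]
The argument for \eqref{bern} applies to them too. Hence the minimized value satisfies $\|M_i\|_4\lesssim\tau^2$.

Next take the chosen $\gamma_{ij}$, and condition on the data on $F_1\cup F_2$ and on $(X_j)_{j\in F_3}$. The $T_j$, $j\in F_3$, are independent with densities $1/w_0(\cdot,X_j)$. So $\hat A_i$ has conditional mean
\[
\frac1n\sum_{j\in F_3}\int\gamma_{ij}(t)\Big\{1-\frac{\tilde w(t,X_j)}{w_0(t,X_j)}\Big\}\nu(dt),
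\]
and it deviates from this mean by $O(N^{-1/2})=O(\tau^2)$ in $L^4$. Replacing $w_0$ by $w^*$ in the mean costs $O(\tau^2)$ in $L^4$. Therefore $\|\hat A_i-A_i(w^*)\|_4\lesssim\tau^2$.

The definition of $\hat w$ gives $\hat r(w^*)\le2\|A(w^*)-\hat A\|_{F_1,4}$. Together with \eqref{fact1}--\eqref{bern}, this yields
\begin{equation}\label{rows}
\hat r(w^*)=O_P(\tau^2),\qquad \|\cR f_w\|_4\le\hat r(w)+O_P(\kappa)\quad\text{uniformly in }w\in\cW .
\end{equation}

\medskip\noindent\textbf{Step 2.} (Noise in the products.)
Condition also on the data on $F_1\cup F_2\cup F_3$. Take $x=CN\tau^2$, with $C$ so large that $|\cW||\cG|e^{-x}\to0$. We claim that, uniformly over $f=f_w$,
\begin{equation}\label{noise}
\big|\EE_{F_4}[f(S_i)f(S_j)R^0_{ij}]\big|=O_P(1)\,(\tau^2+\|f\|_{F_4,4}^2)\,v_f,\qquad v_f=\kappa+\|\cR f\|_4 .
\end{equation}
Each such $f$ is bounded and has $\|f\|_4\lesssim\tau$. Put $z(\xi)=f(S)(\cR f)(\xi)$. It has mean zero by \eqref{model}. Decompose
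\[
f(S_i)f(S_j)R^0_{ij}=z(\xi_i)+z(\xi_j)+h(\xi_i,\xi_j)+f(S_i)f(S_j)\{R^0_{ij}-\E[R^0_{ij}\mid\xi_i,\xi_j]\},
\]
which defines $h$. We bound the three kinds of terms, each with a union bound over $\cW$.

For the linear terms, Lemma~\ref{lem:tools}(i) with $\lambda=1/v_f$ gives
\[
|\EE_{F_4}z|\lesssim\tau^2v_f+v_f^{-1}\big(\|f\|_{F_4,4}^2\|\cR f\|_{F_4,4}^2+\tau^2\|\cR f\|_4^2\big).
\]
By \eqref{fact2}, this has the order claimed in \eqref{noise}.

The function $h$ is centered in each argument. Since $|\cR f|\lesssim\tau$, it satisfies $\|h\|_2\lesssim\tau^2$, $\sup_\xi\|h(\xi,\cdot)\|_2\lesssim\tau$ and $\|h\|_\infty\lesssim1$. Lemma~\ref{lem:tools}(ii) gives $|\EE_{F_4}h|\lesssim\tau^4\le\tau^2v_f$.

Given the $\xi_i$, the last terms are centered and independent across unordered pairs. By Hoeffding's inequality, their average is $O(\|f\|_{F_4,2}^2\sqrt x/n)=O(\|f\|_{F_4,4}^2\,\kappa)$. This proves \eqref{noise}.

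\medskip\noindent\textbf{Step 3.} (The criterion.)
Replacing $R^0$ by $R(\tilde\theta,g^*)$ changes the left side of \eqref{noise} by at most
\[
C\|f\|_{F_4,2}^2\big(|\tilde\theta-\theta_0|+\|g^*-g_0\|_{F_4,2}\big)=\|f\|_{F_4,4}^2\,O_P(\tau^2).
\]
Also $\|g^*-\tilde g\|_{F_4,4}=O_P(\tau)$. With \eqref{rows}, we obtain $Q(\hat g)\le Q(g^*)=O_P(1)$.

From now on let $f=f_{w^*}$, for which $\|f\|_{F_4,4}=O_P(\tau)$. For $g\in\cG$ put
\[
z^g_{ij}=f(S_i)f(S_j)\{R_{ij}(\tilde\theta,g)-R^0_{ij}\}.
\]
The bound on $Q(\hat g)$, together with \eqref{rows} and \eqref{noise}, gives
\[
\|\hat g-g_0\|_{F_4,4}=O_P(\tau),\qquad \EE_{F_4}z^{\hat g}=O_P(\tau^2\kappa).
\]

\medskip\noindent\textbf{Step 4.} (From the sample to the population.)
By the Cauchy--Schwarz inequality,
\[
\E(z^g)^2\lesssim\|f\|_4^4\,(|\tilde\theta-\theta_0|+\|g-g_0\|_4)^2\lesssim\tau^6 .
\]
The same inequality with empirical norms gives $\EE_{F_4}(z^{\hat g})^2=O_P(\tau^6)$. Lemma~\ref{lem:tools}(i) with $\lambda=\tau^{-2}$, and a union bound over $\cG$, give $\E z^{\hat g}-\EE_{F_4}z^{\hat g}=O_P(\tau^4)$. Since $\E[R^0_{12}\mid S_1,S_2]=0$,
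\[
\E[f(S_1)f(S_2)R_{12}(\tilde\theta,\hat g)]=\E z^{\hat g}=O_P(\tau^2\kappa).
\]
Finally, $\|\Delta-f\|_2=\|w^*-w_0\|_2\lesssim\tau^2$, and $\E[R_{12}(\tilde\theta,\hat g)\mid S_1,S_2]$ has $L^2$ norm $O(\tau)$. Replacing $f$ by $\Delta$ therefore costs $O(\tau^4)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Let the support of $\nu$ have $q$ points, and let $T_i\sim\nu$ throughout. We compare two hypotheses $k=0,1$, with coefficients $\vartheta_0=\theta_*$ and $\vartheta_1=\theta_*+h$, where $h=\tau^m$. For a small constant $\epsilon>0$, set
\[
(c_1,c_2,\varrho)=
\begin{cases}
(\epsilon\tau,\ \epsilon\tau^2,\ \tau)& m=2,\\
(0,\ \epsilon\tau,\ 1)& m=3,\\
(0,\ \epsilon\tau^2,\ \tau)& m=4.
\end{cases}
\]

\medskip\noindent\textbf{Step 1.} (A confounder that exactly offsets the change in $\theta$.)
Give each node a label $\ell=(\alpha,\zeta,\omega)\in\{\pm1\}^2\times\{1,\dots,q\}$. For signs $\varsigma_\omega$ to be chosen, let
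\[
G(\ell,\ell')=c_1(\alpha+\alpha')+c_2\,\varsigma_\omega\,\zeta\zeta'\,1\{\omega=\omega'\}.
\]
Let $p_k(\ell\mid t)$ be the law of the label given $T=t$ under hypothesis $k$. We take $p_0$ to be uniform. Under $p_1$, $\omega$ is uniform, $\zeta$ has mean $\varphi_\omega(t)$ given $\omega$, and $\alpha$ is independent of both with mean $\varphi_0(t)$. If $m=2$, write $d(t,t')=e(t)+e(t')$ and set $\varphi_0=-he/c_1=O(\tau)$. Otherwise set $\varphi_0=0$.

Let $\mu_k(t,t')$ be the mean of $\Lambda(\vartheta_kd+G)$ under $p_k(\cdot\mid t)\otimes p_k(\cdot\mid t')$. We choose $\varsigma_\omega$ and $\varphi_\omega$, $\omega\ge1$, so that $\mu_0=\mu_1$. Put
\[
\bar\Lambda(u)=(1-q^{-1})\Lambda(u)+(2q)^{-1}\{\Lambda(u+c_2)+\Lambda(u-c_2)\},
\]
and $u_k=\vartheta_kd+c_1(\alpha+\alpha')$. With $\E_k$ denoting the mean given $(t,t')$, we have $\mu_0=\E_0\bar\Lambda(u_0)$ and
\[
\mu_1=\E_1\bar\Lambda(u_1)+\frac{\chi(t,t')}{q^2}\sum_{\omega=1}^q\varsigma_\omega\varphi_\omega(t)\varphi_\omega(t'),
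\qquad \chi=\tfrac12\E_1[\Lambda(u_1+c_2)-\Lambda(u_1-c_2)].
\]
Here $\chi$ is positive and of exact order $c_2$. If $m\ge3$, then $\mu_0-\E_1\bar\Lambda(u_1)=O(h)$.

If $m=2$, put $\Gamma(u)=\{\bar\Lambda(u+2c_1)+2\bar\Lambda(u)+\bar\Lambda(u-2c_1)\}/4$, so that $\mu_0=\Gamma(\vartheta_0d)$. Summing over $(\alpha,\alpha')$ gives
\[
\E_1\bar\Lambda(u_1)=\Gamma(\vartheta_1d)+\{\varphi_0(t)+\varphi_0(t')\}\{c_1\bar\Lambda'(\vartheta_1d)+O(c_1^3)\}+\varphi_0(t)\varphi_0(t')\,O(c_1^2).
\]
We have $\varphi_0(t)+\varphi_0(t')=-hd/c_1$ and $\Gamma'=\bar\Lambda'+O(c_1^2)$. The terms of order $h$ cancel, and $\mu_0-\E_1\bar\Lambda(u_1)=O(hc_1^2+h^2)=O(\tau^4)$.

In all three cases, $q^2\{\mu_0-\E_1\bar\Lambda(u_1)\}/\chi$ is a symmetric $q\times q$ matrix with entries $O(\tau^2)$. It does not depend on the quantities still to be chosen. Its spectral decomposition writes it as $\sum_\omega\varsigma_\omega\varphi_\omega(t)\varphi_\omega(t')$ with $\varphi_\omega=O(\tau)$. With this choice, $\mu_0=\mu_1=:\mu$. Moreover, $p_k(\ell\mid t)$ and its marginal $p_k(\ell)$ both equal $(1+O(\tau))/(4q)$.

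\medskip\noindent\textbf{Step 2.} (A common law for the links.)
Let $U_i=(U_i^0,U_i^1)$ be a pair of labels. Under hypothesis $k$, $U_i^k$ equals $\ell_i$ with probability $\varrho$, and is otherwise a fresh draw from $p_k(\cdot\mid T_i)$. The label $U_i^{1-k}$ is an independent draw from $p_{1-k}(\cdot\mid T_i)$. Thus $(T_i,U_i)$ has the same law under both hypotheses.

Let $\Pi$ average a function of the label under $p_k(\cdot\mid t)$, and let $\Pi'$ do so at $t'$. Taking the conditional mean of a function of $U^k$ given $(t,\ell)$ is the operator $\varrho I+(1-\varrho)\Pi$. Its inverse is $\Pi+(I-\Pi)/\varrho$. Define
\[
y_k=\{\Pi+(I-\Pi)/\varrho\}\otimes\{\Pi'+(I-\Pi')/\varrho\}\,\big[\Lambda(\vartheta_kd+G)-\mu\big],
\]
evaluated at $(T_i,U_i^k,T_j,U_j^k)$.

The operator $\Pi\otimes\Pi'$ annihilates the bracket, by Step 1. The bracket is $O(c_1+c_2)$. It is additive in the two labels up to $O(c_1^2+c_2)$, and $(I-\Pi)\otimes(I-\Pi')$ annihilates additive functions. Hence
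\[
|y_k|\lesssim(c_1+c_2)/\varrho+(c_1^2+c_2)/\varrho^2\lesssim\epsilon,
\]
with constants that do not depend on $\epsilon$. For small $\epsilon$ and large $N$, we thus have $\mu+y_0+y_1\in[y_-,y_+]$.

Given all node variables, draw the $Y_{ij}\in\{y_-,y_+\}$ independently with mean $\mu+y_0+y_1$. This rule is the same under both hypotheses. Under hypothesis $k$, and given $(T_i,\ell_i,T_j,\ell_j)$, the mean of $y_k$ is $\Lambda(\vartheta_kd+G)-\mu$ and the mean of $y_{1-k}$ is zero. So $Y_{ij}$ has conditional mean exactly $\Lambda(\vartheta_kd+G)$.

\medskip\noindent\textbf{Step 3.} (Hiding the label among the covariates.)
Let $X_i$ consist of $2M$ labels $X_i^{k,l}$, for $k\in\{0,1\}$ and $l\le M$. Under the law $P_{k,l}$, hypothesis $k$ holds and $X_i^{k,l}=\ell_i$. Every other coordinate $X_i^{k',l'}$ is drawn from the marginal $p_{k'}$, independently of everything else.

Then \eqref{model} holds with
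\[
\theta_0=\vartheta_k,\qquad g_0=G(X_i^{k,l},X_j^{k,l})=O(\tau),\qquad w_0=\frac{p_k(X_i^{k,l})}{p_k(X_i^{k,l}\mid T_i)}=1+O(\tau).
\]
This proves (i). There are at most $2M$ pairs $(w_0,g_0)$.

Let $P_\bullet$ be the law of the node variables under which $X_i$ is independent of $(T_i,U_i)$, with the common marginals. For one node, the likelihood ratio of $P_{k,l}$ to $P_\bullet$ is
\[
\frac{(1-\varrho)\,p_k(X^{k,l}\mid T)+\varrho\,1\{U^k=X^{k,l}\}}{p_k(X^{k,l})}=1+O(\varrho).
\]
Under $P_\bullet$, and given all $(T_i,U_i)$, the $N$-node likelihood ratios for $l=1,\dots,M$ are independent with mean one. The chi-squared divergence of $M^{-1}\sum_lP_{k,l}$ from $P_\bullet$ is therefore at most $e^{CN\varrho^2}/M$.

Take $M=\lceil9e^{CN\varrho^2}\rceil$. This proves (ii), since $\varrho=\tau$ when $m\in\{2,4\}$. Each mixture is within $1/6$ of $P_\bullet$ in total variation, so the two mixtures are within $1/3$ of each other. Drawing the links by a common rule and discarding the $U_i$ cannot increase this distance. Any test between the mixtures therefore errs with probability at least $1/3$ under one of them. It follows that $|\check\theta-\theta_0|\ge h/2$ with probability at least $1/3$ under some $P_{k,l}$.

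\medskip\noindent\textbf{Step 4.} (The parametric term.)
Let $X_i$ be constant, with $w_0=1$ and $g_0=0$. Put $v=1/(4\sqrt N)$ and redefine $\vartheta_1=\theta_*+\epsilon v$. Under hypothesis $k$, let $U_i=\pm1$ be independent of $T_i$ with mean $kv$. Draw $Y_{ij}\in\{y_-,y_+\}$ with conditional mean
\[
\Lambda(\theta_*d)+\frac{U_i+U_j}{2v}\{\Lambda(\vartheta_1d)-\Lambda(\theta_*d)\},
\]
which is possible for small $\epsilon$. Then \eqref{model} holds with $\theta_0=\vartheta_k$. The chi-squared divergence is at most $(1+v^2)^N-1\le e^{1/16}-1$, and the same testing argument applies. Let $\mathcal P_N$ be whichever of the two families has the larger gap $\vartheta_1-\vartheta_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:kernel}}

\begin{proof}
For order two, center $d$ under $\nu\otimes\nu$ and divide by its variance. In cases (i) and (ii), no $\rho_r$ depends on $(t,t')$, so the stated $H$ works.

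In case (iii), put $V=\Lambda(\theta d+u)-\Lambda(\theta d_0+u)$. This function vanishes exactly on the diagonal. On the Banach space $C(\cT)^2\times\mathbb R^2$, define
\[
\cA(a,b,c,e)=a(t)+a(t')+\{b(t)+b(t')\}V+cV^2+e\,(d-d_0).
\]

\medskip\noindent\textbf{Step 1.} ($\cA$ is injective.)
Suppose that $\cA(a,b,c,e)=0$ on $\cT^2$. The diagonal gives $a=0$. Write $b_k=b(t_k)$. Comparing pairs at equal distances gives
\[
b_0+b_1=b_1+b_2=b_2+b_3,\qquad b_0+b_2=b_1+b_3 .
\]
So all four $b_k$ are equal, and $2b_0V+cV^2+e(d-d_0)=0$ at four distinct values of $d$.

As a function of $\pi=\Lambda(\theta d+u)$, this expression is a quadratic plus $(e/\theta)\log\{\pi/(1-\pi)\}$. By Rolle's theorem, its third derivative $(2e/\theta)\{\pi^{-3}+(1-\pi)^{-3}\}$ has a zero. Hence $e=0$, and then $b_0=c=0$. Finally, $b(t)V(t,t_0)=0$ for all $t$ gives $b=0$.

\medskip\noindent\textbf{Step 2.} (Construction.)
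For symmetric $h$, the $L^2$ adjoint of $\cA$ is
\[
\cA^*h=\Big(2\int h\,\nu(dt'),\ 2\int hV\,\nu(dt'),\ \iint hV^2\,d\nu\,d\nu,\ \iint h\,(d-d_0)\,d\nu\,d\nu\Big).
\]
The operator $\cA^*\cA$ maps $C(\cT)^2\times\mathbb R^2$ to itself. It is injective by Step 1, since $\nu$ has full support.

Up to operators of finite rank and integral operators with continuous kernels, $\cA^*\cA$ fixes $(c,e)$ and multiplies $(a(t),b(t))$ by the matrix $2\int(1,V)'(1,V)\,\nu(dt')$. This matrix is continuous in $t$. It is positive definite because $V(t,\cdot)$ is not constant. So $\cA^*\cA$ is a compact perturbation of an invertible operator, and it is invertible by the Fredholm alternative.

Set $H=\cA(\cA^*\cA)^{-1}(0,0,0,1)$, so that $\cA^*H=(0,0,0,1)$. Since $\rho_2=1-2\Lambda$ and $\rho_3=1-6\Lambda+6\Lambda^2$, these equations imply the conditions for order four. The operators are continuously differentiable in $(\theta,u)$, in operator norm, for $\theta\ne0$. So is the inverse. Hence $H$ is bounded and Lipschitz on the compact set $\Theta\times[-B,B]$.
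\end{proof}

\subsection{Proof of Theorem~\ref{thm:sparse}}

\begin{proof}
Put $\varepsilon_{ij}=Y_{ij}-\Lambda(\theta_0d_{ij}+X_{ij}'\beta_0)$. By \eqref{update},
\begin{equation}\label{split}
\theta^+-\theta_0=\EE_F[Z\varepsilon]+D_Z(\theta_0,\beta_0).
\end{equation}

\medskip\noindent\textbf{Step 1.} (The noise.)
Condition on the earlier quarters and on $(S_i)_{i\in F}$. This fixes $Z$. Let $e(\xi,s')=\E[\varepsilon_{12}\mid\xi_1=\xi,S_2=s']$, and put
\[
\phi_i=\frac2{n-1}\sum_{j\in F\setminus\{i\}}Z_{ij}\,e(\xi_i,S_j).
\]
The $\phi_i$ are conditionally independent and bounded. They are centered by \eqref{model}. The variables $\varepsilon_{ij}-e(\xi_i,S_j)-e(\xi_j,S_i)$ are centered and uncorrelated across unordered pairs. Therefore
\[
\EE_F[Z\varepsilon]=n^{-1}\sum_{i\in F}\phi_i+O_P(1/n)=O_P(N^{-1/2}).
\]

Let $\sigma_Z^2$ be the average conditional variance of the $\phi_i$. Given also $\xi_i$, the $i$th row mean of $Z\varepsilon$ has mean $\phi_i/2$ and variance $O(1/n)$. Moreover, $\|\tilde\varepsilon-\varepsilon\|_{F,2}=o_P(1)$ whenever $\tilde\theta$ is consistent. In that case $\hat\sigma^2=\sigma_Z^2+o_P(1)$.

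Use the Berry--Esseen theorem when $\sigma_Z\ge n^{-1/12}$, and Chebyshev's inequality otherwise. The theorem then follows if $D_Z(\theta_0,\beta_0)=o_P(N^{-1/2})$ in the final update.

\medskip\noindent\textbf{Step 2.} (The linear link.)
Consider the oracle weights $Z^\circ_{ij}=w_0(S_i)w_0(S_j)H/\Lambda'$, evaluated at $(\tilde\theta,X_{ij}'\tilde\beta)$. Condition on the earlier quarters and on $(X_i)_{i\in F}$. By \eqref{weight}, $w_0(S_i)w_0(S_j)H$ is centered in each of $T_i$ and $T_j$. Lemma~\ref{lem:tools}(iii) with a union bound gives the first relation below, and Lemma~\ref{lem:tools}(i) gives the second:
\begin{equation}\label{balance}
\big\|\EE_F[w_0w_0HX_{ij}]\big\|_\infty=O_P(\log(pN)/N),\qquad \EE_F[w_0w_0Hd]=1+O_P(N^{-1/2}).
\end{equation}
In case (i), $Z^\circ/\EE_F[Z^\circ d]$ is thus feasible with probability tending to one. Consequently,
\[
|D_Z(\theta_0,\beta_0)|\le\|\EE_F[Z_{ij}X_{ij}]\|_\infty\|\tilde\beta-\beta_0\|_1=O_P\big(s\{\log(pN)/N\}^{3/2}\big)=o_P(N^{-1/2}).
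\]

\medskip\noindent\textbf{Step 3.} (A general link.)
For $\theta\in\Theta$ and $\beta\in\cB$, put $\eta=\theta-\tilde\theta$ and $\delta_{ij}=X_{ij}'(\beta-\tilde\beta)$. Expanding as in \eqref{taylor},
\[
D_{Z^\circ}(\theta,\beta)=\eta\{\EE_F[w_0w_0Hd]-1\}+\sum_{r=1}^3\frac1{r!}\EE_F[w_0w_0H\rho_r\delta^r]+O(\eta^2+\tau|\eta|+\tau^4).
\]
By \eqref{balance}, the first term is $O_P(\tau|\eta|)$ and the term with $r=1$ is $O_P(\sqrt s\,\tau\log(pN)/N)$, both uniformly.

The set $\cB$ is fixed by our conditioning. It contains an $N^{-2}$-net in $\ell_1$ whose log cardinality is $O(s\log(pN))=o(N\tau^2)$. Passing to the net changes the remaining terms by $O(N^{-2})=O(\tau^4)$. Take $x=N\tau^2$ and a union bound over the net.

For $r=2$, Lemma~\ref{lem:tools}(iii) gives the bound $C\|\delta\|_{F,4}^2\,x/n\lesssim\tau^4$.

For $r=3$, the average has conditional mean zero. Changing $T_i$ changes it by at most $Cn^{-2}\sum_j|\delta_{ij}|^3$, and the squares of these bounds sum to $O(\tau^6/n)$. McDiarmid's inequality gives the bound $C\tau^3\sqrt{x/n}\lesssim\tau^4$.

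So \eqref{program} is $O_P(1)$ at $Z^\circ$, and hence at its minimizer. By Assumption~\ref{a4} and $\tau/\tau_0\to\infty$, we have $\beta_0\in\cB$ with probability tending to one. Thus
\[
D_Z(\theta_0,\beta_0)=O_P\big(\tau|\tilde\theta-\theta_0|+|\tilde\theta-\theta_0|^2+\bar r\big).
\]
By \eqref{split}, the first update has error $O_P(\tau^2+N^{-1/2})$ and the second has error $O_P(\tau^3+N^{-1/2})$. In the third update, $D_Z(\theta_0,\beta_0)=O_P(\bar r+\tau N^{-1/2})=o_P(N^{-1/2})$, as required.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Athey, S., G. W. Imbens and S. Wager (2018). Approximate residual balancing: debiased inference of average treatment effects in high dimensions. \emph{Journal of the Royal Statistical Society B} 80.
\item Baier, S. L. and J. H. Bergstrand (2004). Economic determinants of free trade agreements. \emph{Journal of International Economics} 64.
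\item Balakrishnan, S., E. H. Kennedy and L. Wasserman (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Bercu, B. and A. Touati (2008). Exponential inequalities for self-normalized martingales with applications. \emph{Annals of Applied Probability} 18.
\item Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem. arXiv preprint.
\item Cai, T. T. and Z. Guo (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics} 45.
\item Chen, K. and H. D. Chiang (2026). Cross-fitting-free debiased machine learning with multiway dependence. arXiv:2602.11333.
\item Chernozhukov, V., D. Chetverikov, M. Demirer, E. Duflo, C. Hansen, W. Newey and J. Robins (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econometrics Journal} 21.
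\item Chernozhukov, V. and C. Shi (2026). Pragmatic deeply debiased ML. arXiv:2611.33069.
\item Chiang, H. D., K. Kato, Y. Ma and Y. Sasaki (2022). Multiway cluster robust double/debiased machine learning. \emph{Journal of Business \& Economic Statistics} 40.
\item Chiang, H. D., Y. Ma, J. B. Rodrigue and Y. Sasaki (2021). Dyadic double/debiased machine learning for analyzing determinants of free trade agreements. arXiv preprint.
\item de la Pe\~na, V. H. and E. Gin\'e (1999). \emph{Decoupling: From Dependence to Independence}. Springer.
\item Gin\'e, E., R. Lata{\l}a and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In \emph{High Dimensional Probability II}. Birkh\"auser.
\item Graham, B. S. (2017). An econometric model of network formation with degree heterogeneity. \emph{Econometrica} 85.
\item Gu, Y., Q. Yin, T. Cai and J. Fan (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
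\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58.
\item Hu, H. and D. Simchi-Levi (2026). Sharp structure-agnostic minimax risk for partial linear models. arXiv:2609.07997.
\item Javanmard, A. and A. Montanari (2014). Confidence intervals and hypothesis testing for high-dimensional regression. \emph{Journal of Machine Learning Research} 15.
\item Jin, J., L. Mackey and V. Syrgkanis (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.
\item Mackey, L., V. Syrgkanis and I. Zadik (2018). Orthogonal machine learning: power and limitations. \emph{Proceedings of ICML}.
\item Robins, J., L. Li, E. Tchetgen Tchetgen and A. van der Vaart (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}. IMS.
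\item Vansteelandt, S., T. J. VanderWeele, E. J. Tchetgen Tchetgen and J. M. Robins (2008). Multiply robust inference for statistical interactions. \emph{Journal of the American Statistical Association} 103.
\item Wang, Y. and R. D. Shah (2024). Debiased inverse propensity score weighting for estimation of average treatment effects with high-dimensional confounders. \emph{Annals of Statistics} 52.
\end{list}

\end{document}
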